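# Strides and Noise: Quantized Convolutional Networks Are Juntas up to a Noise Sensitive Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when deep convolutional networks with downsampling and finitely many activation values are stable under random input noise. Earlier answers concern one-dimensional, single-channel networks of majority gates, or trees, whose windows do not overlap. We allow every dimension, window size, number of channels and stride $s\ge2$. For arbitrary weights, the network function is the sum of a *junta*, which depends on a number of input bits independent of the depth, and of a term which noise almost decorrelates. Hence small influences imply noise sensitivity, and noise stable networks are close to juntas. Approximating the majority of $n$ bits takes $\Theta(\log\log n)$ bits per position. For sign networks with shared Gaussian filters, we classify all strided architectures: apart from two degenerate families, they become noise sensitive with depth, uniformly in the number of channels. At each fixed width, an exponentially small noise suffices.

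## 1 Introduction

A basic test of the robustness of a classifier is to resample a small fraction of its input bits. Following Benjamini, Kalai and Schramm [3], a sequence of classifiers is *noise sensitive* if this asymptotically decorrelates the output, and *noise stable* if it rarely changes it. Juntas are stable because they ignore almost all of the input. Majority is stable although no single bit matters, and one would like an image classifier to behave in this second way.

Jonasson, Steif and Zetterqvist [10] raised the question of which standard deep architectures are sensitive and which are stable. For Convolutional Neural Networks (CNNs), they treat one dimension and one channel, with filters of length three and some extensions. They find that iterated majority is stable with stride one and sensitive with stride two. A threshold gate on three bits is a signed majority or a signed copy of one input, but there is no such description for larger filters or several channels.

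More recently, Li and Mossel [11] proved that noise stability decays exponentially with depth for hierarchical functions whose gates are all far from linear. Their hierarchy is a tree, whereas the windows of a CNN overlap. Mean-field theory [5, 13, 17] handles overlaps, but takes infinitely many channels and random weights. To our knowledge, the question has remained open for general strided CNNs of finite width, both at initialization and after training.

### 1.1 Our Contributions

We first consider arbitrary weights. We show that a strided network with boundedly many values per position is a junta up to a noise sensitive term. No assumption is made on the gates, and the bounds do not depend on the depth or the input size.

We then quantify the precision needed to escape this conclusion. In order to correlate with the majority of $n$ bits, a network needs $\Omega(\log\log n)$ bits per position, and this order is attained.

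Finally, we settle the case of Gaussian sign networks for every stride $s\geq 2$, window size, dimension and number of channels.

## 2 Strided Networks

Fix a dimension $d\ge1$, a window size $k\ge1$, a stride $s\ge2$ and an alphabet size $q\ge2$. The *sites* of a network are the pairs $(\ell,p)$, where $\ell\ge0$ is a layer and $p\in\mathbb Z^d$ a position. A site of layer $0$ carries $n_0$ input bits, with $2^{n_0}\le q$. For $\ell\ge1$, the activations are

$$\alpha^{(\ell)}_p=g_{\ell,p}\Big(\big(\alpha^{(\ell-1)}_{sp+j}\big)_{j\in\{0,\dots,k-1\}^d}\Big),$$

where the *gate* $g_{\ell,p}$ is any function taking at most $q$ values. The gates are *shared* if they do not depend on $p$. A *network function* of depth $L$ is a function $f$ of $\alpha^{(L)}_0$ with values in $[-1,1]$.

A CNN with $c$ channels and $b$-bit activations has $q=2^{bc}$. One gate can represent a whole stage of convolutions, residual connections and pooling. The weights, and the computations inside a stage, may have infinite precision.

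The sites $(\ell-1,sp+j)$ are the *parents* of $(\ell,p)$. A site *sees* an input bit if a chain of parents leads to it. Distances between bits are $\ell^\infty$ distances between their positions. By induction,

$$(\ell,p)\text{ only sees positions in } s^\ell p+[0,ks^\ell)^d. \tag{2.1}$$

### 2.1 Noise Sensitivity

The input bits $x_i\in\{\pm1\}$ are independent and uniform. For $\nu\in(0,1)$, we obtain $x^\nu$ by resampling each bit independently with probability $\nu$. In terms of the Fourier expansion $f=\sum_S\hat f(S)\prod_{i\in S}x_i$ [12], we set

$$\mathrm{Cov}_\nu(f)=\mathrm{Cov}\big(f(x),f(x^\nu)\big)=\sum_{S\ne\emptyset}(1-\nu)^{|S|}\hat f(S)^2,\qquad \mathrm{Inf}_i(f)=\sum_{S\ni i}\hat f(S)^2.$$

The low-degree influence $\mathrm{Inf}_i^{\le D}(f)$ is the second sum restricted to $|S|\le D$.

A sequence of Boolean functions $f_L$ is *noise sensitive* if $\mathrm{Cov}_\nu(f_L)\to0$ for every $\nu$. It is *noise stable* if $\sup_L\mathbb P(f_L(x)\ne f_L(x^\nu))\to0$ as $\nu\to0$.

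## 3 Arbitrary Weights

Our main result holds for every choice of gates, and hence at every stage of any training procedure.

**Theorem 1.** *There is a constant $C=C(d,k,s,q)$ with the following property. For every network function $f$, of any depth, and all $\nu,\delta\in(0,1)$, there is a set $H$ of at most $(2/\delta)^{C/\nu}$ input bits such that*

$$\mathrm{Cov}_\nu\big(f-\mathbb E[f\mid x_H]\big)\le\delta.$$

*Moreover, $\mathrm{Inf}_i(f)>(\delta/2)^{C/\nu}$ for every $i\in H$.*

Thus, up to an error $\delta$, whatever survives the noise is carried by boundedly many pixels.

**Corollary 2.** *With the same constant $C$:*

***Sensitivity.*** *Every network function satisfies $\mathrm{Cov}_\nu(f)\le2\,(\max_i\mathrm{Inf}_i(f))^{\nu/C}$.*

***Stability.*** *A Boolean network function agrees with a function of at most $(2/\delta)^{C/\nu}$ bits, except with probability at most $\delta+2\,\mathbb P(f(x)\ne f(x^\nu))$.*

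In particular, for fixed $d,k,s,q$, a sequence of Boolean network functions is noise stable if and only if, for each $\delta>0$, its members are $\delta$-close to juntas of bounded size.

Majority shows that both statements fail for general Boolean functions. The junta theorems of Friedgut [6] and Bourgain [4] need, respectively, a bounded total influence and a flipping probability well below $\sqrt\nu$. Here the architecture replaces these hypotheses.

### 3.1 Loss of Linear Information

For a bounded function, the Cauchy–Schwarz inequality gives $\sum_{i\in T}|\hat f(\{i\})|\le|T|^{1/2}$, and majority attains this order. The core of Theorem 1 is that strided networks have a smaller exponent. We write $\kappa=(k+1)^d$.

**Proposition 3.** *There is $\varepsilon=\varepsilon(d,k,s,q)\in(0,1/2]$, with $1/\varepsilon=O_{d,k,s}(q^{2\kappa}\log q)$, such that for every network function $f$ and every set $T$ of input bits,*

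$$\sum_{i\in T}|\hat f(\{i\})|\le\sqrt2\,|T|^{(1-\varepsilon)/2}.$$

The underlying mechanism is that a sum of many small terms is nearly Gaussian, so that a finite alphabet loses a fixed fraction of its variance. On trees, this idea was used by Jain, Koehler, Liu and Mossel [9] for message passing with bounded memory. It is also related to the black noises of Tsirelson and Vershik [16].

With overlapping windows, it is not clear that these losses accumulate. Conditioning on a layer can create dependence at all distances: the products $x_ix_{i+1}$ determine $x$ up to one global sign. In Appendix B, we remove a small fraction of $T$, in corridors adapted to its geometry. The conditional mean of the remaining sum is then a martingale with small increments, to which the quantization bound of Appendix A applies.

Since network functions are closed under fixing input bits, the estimate extends to all degrees.

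**Proposition 4.** *Let $f$ be a network function, $D\ge1$ an integer and $t>0$. The set $H=\{i:\mathrm{Inf}_i^{\le D}(f)>t\}$ has at most $D/t$ elements, and*

$$\sum_{|S|\le D,\ S\not\subset H}\hat f(S)^2\le\frac{20D}{\varepsilon}\,\big(4\cdot9^Dt\big)^{\varepsilon/6}.$$

Proposition 4, Theorem 1 and Corollary 2 are proved in Appendix C.

### 3.2 The Precision Needed for Majority

The explicit value of $\varepsilon$ allows $q$ to grow. Let $\mathrm{Maj}_n$ be the sign of the sum of $n$ input bits, with $\mathrm{sign}(0)=0$.

**Theorem 5.** *Fix $d,k,s$ and let $n\to\infty$.*

***Low precision.*** *If $q\le(\log n)^{1/(4\kappa)}$, then $\mathbb E[f\,\mathrm{Maj}_n]\to0$, uniformly over the network functions $f$ and the positions of the $n$ bits.*

***High precision.*** *If $k\ge s$, $n_0=1$ and $n=s^{dL}$, some network of depth $L$ with shared gates and $q=2L^4+1$ agrees with the majority of a cube of $n$ bits with probability $1-o(1)$.*

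The proof is in Appendix D. The number of channels times the number of bits per activation must therefore grow with the depth, but logarithmic growth is enough.

*Remark.* Downsampling is essential. With $d=1$, stride one, $k=3$ and $q=2$, a network can perform the $n$ rounds of odd–even transposition sort, and so computes the majority of an odd number of bits exactly.

## 4 Random Weights

We now consider sign networks with $c$ channels in each layer $\ell\geq1$ and shared filters:

$$\alpha^{(\ell)}_{p,a}=\mathrm{sign}\Big(\sum_{j\in\{0,\dots,k-1\}^d}\ \sum_{a'}W^{(\ell)}_{a,j,a'}\,\alpha^{(\ell-1)}_{sp+j,a'}\Big),\qquad f_L=\alpha^{(L)}_{0,1}.$$

The weights are iid standard Gaussians. Almost surely no preactivation vanishes, so every activation is an odd function of $x$. We call the architecture *degenerate* if $k=1$ or $(d,k,c)=(1,2,1)$.

**Theorem 6.** *Fix $d,k,n_0$ and $s\ge2$.*

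***Degenerate case.*** *The function $f_L$ depends on at most $2n_0$ bits, and is thus noise stable.*

***All other cases.*** *For each nondegenerate $c$, there are $C'$ and $h<1$ such that, for all $L$ and $\nu$,*

$$\mathbb E_W\,\mathrm{Cov}_\nu(f_L)\le C'h^L/\nu^2.$$

*Moreover, for every $\nu$, $\ \sup_c\mathbb E_W\mathrm{Cov}_\nu(f_L)\to0$ as $L\to\infty$, where the supremum runs over all nondegenerate $c$.*

Since $\mathrm{Cov}_\nu\ge0$, Markov's inequality turns these bounds into statements about typical weights. At fixed width, a noise $\nu=h^{L/3}$ already decorrelates the output, and this is polynomially small in the input size. The last assertion imposes no relation between width and depth.

The proof, in Appendix E, combines two mechanisms.

### 4.1 Few Channels

Borrowing a term from cellular automata [15], we call a block of $b$ consecutive layers with shared gates *eroding* if changing a constant configuration inside a cube of side $2k+1$ never changes its image under the block.

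**Proposition 7.** *There are $\pi_1>0$ and an integer $G\ge b$, depending only on $d,k,s,q,b$, with the following property. If a network with shared gates contains $B$ eroding blocks of $b$ layers, which start at least $G$ layers apart, then for all $D\geq1$,*

$$\sum_{|S|=D}\hat f(S)^2\le D\,(1-\pi_1)^B.$$

The other layers are arbitrary. Whatever they compute, weight sharing forces constant patches to appear with a probability that is bounded below at all depths. An eroding block erases a defect surrounded by such a patch.

### 4.2 Many Channels

Our bound on the probability of an eroding block deteriorates as $c$ grows. The mean-field dynamics then takes over, and it is only needed in the last few layers.

**Proposition 8.** *Let $k\ge2$ and $\nu,\delta\in(0,1)$. There are $J$ and $c_0$ such that $\mathbb E_W\mathrm{Cov}_\nu(f_L)\le\delta$ for all $L>J$ and all $c\ge c_0$.*

## 5 Conclusion

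A strided network of bounded precision can be noise stable only by ignoring almost all of its input. With Gaussian filters and sign activations, every nondegenerate strided architecture is noise sensitive at large depth, regardless of its width.

Our results are asymptotic and assume uniform inputs. The exponent $\varepsilon$ is exponentially small in the number of bits per position, and the constant $\pi_1$ comes from Ramsey's theorem. We do not treat real-valued activations, nor general random filters with stride one.

## Broader Impact

These results concern a mathematical model. Their constants do not support conclusions about the robustness of deployed systems.

## A Quantization of a Martingale

**Lemma 9.** *Let $S=\xi_1+\dots+\xi_N$ be a sum of martingale differences such that*

$$\mathbb E[\xi_j^2\mid\mathcal F_{j-1}]\le v_j,\qquad \mathbb E[\xi_j^4\mid\mathcal F_{j-1}]\le16v_j^2,$$

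*for constants $v_j$. Set $V=\sum_jv_j$ and $v_*=\max_jv_j$. Then*

$$\mathbb ES^4\le4V^2+48v_*V. \tag{A.1}$$

*If a random variable $A$ takes at most $Q$ values and $\eta=1/(600Q^2)$, then*

$$\mathbb E\big[\mathbb E[S\mid A]^2\big]\le(1-\eta)V+\frac4\eta\sqrt{v_*V}. \tag{A.2}$$

*Proof.* Let $S_j$ be the partial sums. Expanding the fourth power and using $4ab^3\le2a^2b^2+2b^4$ gives

$$\mathbb ES_j^4-\mathbb ES_{j-1}^4\le\mathbb E[8S_{j-1}^2\xi_j^2+3\xi_j^4]\le8v_j\sum_{i<j}v_i+48v_j^2.$$

Summing over $j$ proves (A.1).

For (A.2), rescale so that $V=1$. Let $\Lambda$ be the union of $\mathbb Z$ and of the values of $\bar S=\mathbb E[S\mid A]$. Set

$$w(t)=\mathrm{dist}(t,\Lambda)^2,\qquad\varphi(t)=t^2-w(t)=\sup_{a\in\Lambda}(2at-a^2).$$

The function $w$ is $1$-Lipschitz and $\varphi$ is convex. Moreover,

$$\mathbb E\bar S^2=\mathbb E[2\bar SS-\bar S^2]\le\mathbb E\varphi(S).$$

We bound the right side by Lindeberg's replacement method. Let $Z$ be a standard Gaussian and

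$$u_j(t)=\mathbb E\,\varphi\Big(t+\sqrt{\eta+v_{j+1}+\dots+v_N}\,Z\Big).$$

Each $u_j$ is smooth and convex, and $u_N\ge\varphi$ by Jensen's inequality. Only $w$ contributes to the third derivative, so two Gaussian integrations by parts give $|u_j'''|\le\mathbb E|Z^2-1|/\eta\le2/\eta$.

We have $u_{j-1}(t)=\mathbb Eu_j(t+\sqrt{v_j}Z)$ and $\mathbb E|\xi_j|^3\le8v_j^{3/2}$. A Taylor expansion at $S_{j-1}$ therefore yields

$$\mathbb Eu_j(S_j)-\mathbb Eu_{j-1}(S_{j-1})\le\tfrac12\mathbb E\big[u_j''(S_{j-1})(\xi_j^2-v_j)\big]+\frac{8+\mathbb E|Z|^3}{3\eta}v_j^{3/2}\le\frac4\eta v_j^{3/2},$$

where the second-order term is nonpositive by convexity. Summing over $j$,

$$\mathbb E\varphi(S)\le1+\eta-\mathbb Ew\big(\sqrt{1+\eta}\,Z\big)+\frac4\eta\sqrt{v_*}.$$

The set $\Lambda$ cuts $[0,1]$ into at most $2Q$ intervals, and an interval of length $a$ contributes $a^3/12$ to $\int_0^1w$. Hence $\int_0^1w\ge1/(48Q^2)$. The density of $\sqrt{1+\eta}\,Z$ is at least $1/6$ on $[0,1]$, so $\mathbb Ew(\sqrt{1+\eta}\,Z)\ge1/(288Q^2)\ge2\eta$. ∎

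## B Loss of Linear Information

We fix the constants in the following order:

$$\eta=\frac1{600\,q^{2\kappa}},\qquad\zeta=\frac\eta\kappa,\qquad\theta=\Big(\frac\zeta4\Big)^4.$$

Let $g$ be the least integer with $(d+2(2s)^d)\,ks^{-g}\le\theta$. In particular, $s^g\ge k$. Set

$$N_0=(4s^g+1)^d,\qquad\mu=\Big(\frac{\zeta\eta}{32N_0}\Big)^4,\qquad M_0=\frac{q\,(4s^{2g}+1)^d}{\mu},\qquad\varepsilon=\frac{\zeta}{8\ln M_0}.$$

Then $\varepsilon\le1/2$ and $M_0^\varepsilon\le1+\zeta/4$. Since $\ln M_0=O_{d,k,s}(\log q)$, the exponent $\varepsilon$ has the size announced in Proposition 3.

### B.1 Separating the Inputs

The next lemma uses two classical devices, shifted grids [7] and ball growing [2].

**Lemma 10.** *Let $T$ be a set of $M>M_0$ input bits, of diameter at most $4s^{\ell+g}$. Then $\ell\ge g$, and there is a grid of cubic cells of side $s^\ell$, at most $N_0$ of which meet $T$, with the following property. The set $T$ splits into a part $T_0$ with $|T_0|\le\theta M$ and clusters $T_1,\dots,T_N$, with $N\le M_0$ and levels $\lambda_j\in\{0,\dots,\ell-g\}$, such that:*

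*(a) each cluster $T_j$ lies in one cell, has at most $\mu M$ bits and has diameter at most $4s^{\lambda_j+g}$;*

*(b) $\mathrm{dist}(T_i,T_j)>ks^{\lambda_i}$ whenever $1\le i<j$;*

*(c) clusters in different cells are at distance greater than $ks^{\ell-g}$.*

*Proof.* If $\ell<g$, then $M\le n_0(4s^{2g}+1)^d\le M_0$, which is excluded. Any grid of side $s^\ell$ has at most $N_0$ cells meeting $T$.

Put in $T_0$ the bits whose offset within their cell has a coordinate smaller than $ks^{\ell-g}$. For a uniformly shifted grid, each bit is discarded with probability at most $dks^{-g}$. Fix a shift which discards at most $dks^{-g}M$ bits. This ensures (c), and hence (b) for clusters in different cells.

Set $m=\mu M$ and process the cells one at a time. Let $R$ be the set of unassigned bits of the current cell. While $|R|>m$, repeat the following steps.

1. Take the largest integer $h\ge g$ such that every ball of radius $2s^h$ contains at most $m$ bits of $R$. The value $h=g$ qualifies because $m>n_0(4s^g+1)^d$. We have $h<\ell$ because $|R|>m$.
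2. Some ball of radius $2s^{h+1}$ contains more than $m$ bits of $R$. It is covered by $(2s)^d$ balls of radius $s^h$. One of them, with center $y\in\mathbb R^d$, contains more than $m/(2s)^d$ bits of $R$.
3. Between the radii $s^h$ and $2s^h$, there are at least $s^g/(2k)$ disjoint shells $\{r<|\cdot-y|\le r+ks^{h-g}\}$. Choose one containing at most $2ks^{-g}m$ bits of $R$, and move these bits to $T_0$.
4. The bits of $R$ within distance $r$ of $y$ form the next cluster, of level $h-g$.

When $|R|\le m$, the remaining bits, if any, form a last cluster of level $\ell-g$.

Properties (a) and (b) hold by construction. Over all cells, the loop runs at most $(2s)^d/\mu$ times. Hence $N\le(2s)^d/\mu+N_0\le M_0$, and $|T_0|\le(d+2(2s)^d)ks^{-g}M\le\theta M$. ∎

### B.2 The Induction

Given signs $e_i\in\{\pm1\}$, write $X_T=\sum_{i\in T}e_ix_i$. Let $v(M)=2M^{1-\varepsilon}$.

**Lemma 11.** *Consider any network, any layer $\ell\ge0$, any signs, and any set $T$ of $M$ input bits of diameter at most $4s^{\ell+g}$. Fix the bits outside $T$ arbitrarily. Then $\xi=\mathbb E[X_T\mid\alpha^{(\ell)}]$ satisfies*

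$$\|\xi\|_2\le\sqrt{v(M)},\qquad\|\xi\|_4\le2\sqrt{v(M)}.$$

*Proof.* We use strong induction on $M$, over all networks and layers at once. If $M\le M_0$, then $M\le v(M)$, and the claim follows from $\mathbb EX_T^2=M$ and $\mathbb EX_T^4\le3M^2$. Let $M>M_0$, write $v=v(M)$ and apply Lemma 10.

**Step 1: the discarded bits.** Conditioning further on the bits of $T\setminus T_0$ can only increase the norms of a conditional expectation. Since $v(\theta M)\le\sqrt\theta\,v$, the induction hypothesis for $T_0$ gives

$$\big\|\mathbb E[X_{T_0}\mid\alpha^{(\ell)}]\big\|_2\le\frac\zeta4\sqrt v,\qquad\big\|\mathbb E[X_{T_0}\mid\alpha^{(\ell)}]\big\|_4\le\frac\zeta2\sqrt v.$$

For the rest of the sum, we may likewise fix the bits of $T_0$. By the triangle inequality, it suffices to show that, for each such fixing, $\xi'=\mathbb E[X_{T\setminus T_0}\mid\alpha^{(\ell)}]$ satisfies

$$\mathbb E\xi'^2\le(1-\zeta/2)\,v,\qquad\mathbb E\xi'^4\le5v^2. \tag{B.1}$$

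Indeed, $\sqrt{1-\zeta/2}\le1-\zeta/4$ and $5^{1/4}\le3/2$.

**Step 2: the outputs of the clusters.** Let $U_j$ be the set of sites of layer $\lambda_j$ which see a bit of $T_j$, and let $Y_j$ be the tuple of their values. Every path from $T_j$ to layer $\ell$ crosses $U_j$. Hence $\alpha^{(\ell)}$ is a function of $Y=(Y_1,\dots,Y_N)$. More precisely, each site of layer $\ell$ is a function of the $Y_j$ of the clusters that it sees.

Suppose that a path leads from a cluster $T_i$ to $U_j$, with $i\ne j$. By (2.1), $\mathrm{dist}(T_i,T_j)<ks^{\lambda_j}$. By (b) and (c), this forces $i<j$ and $\lambda_i<\lambda_j$, and the two clusters lie in the same cell. The path then crosses $U_i$. Consequently,

$$Y_j=\Psi_j(x_{T_j};Y_1,\dots,Y_{j-1}).$$

Here $\Psi_j(\,\cdot\,;y_1,\dots,y_{j-1})$ is computed by the network in which each $U_i$, $i<j$, is clamped to the constant $y_i$ and the remaining free bits outside $T_j$ are fixed. It depends only on those $y_i$ that come from the cell of $T_j$.

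The clamped network is again a network with parameters $d,k,s,q$. Its layer $\lambda_j$ is constant outside $U_j$.

**Step 3: a martingale.** The event $\{Y=y\}$ is the intersection of the events $\{\Psi_j(x_{T_j};y_1,\dots,y_{j-1})=y_j\}$, which concern disjoint sets of bits. On this event,

$$\xi_j:=\mathbb E[X_{T_j}\mid Y]=\mathbb E\big[X_{T_j}\mid\Psi_j(x_{T_j};y_1,\dots,y_{j-1})=y_j\big].$$

The bits $x_{T_j}$ are independent of $\mathcal F_{j-1}=\sigma(Y_1,\dots,Y_{j-1})$, so the $\xi_j$ are martingale differences. By (a), the induction hypothesis applies to $T_j$ at layer $\lambda_j$ of the clamped network. It gives the hypotheses of Lemma 9 with $v_j=v(|T_j|)$. By Hölder's inequality and (a),

$$V\le N^\varepsilon v\le(1+\zeta/4)\,v,\qquad v_*\le\sqrt\mu\,v.$$

With $S=\sum_j\xi_j$, we have $\xi'=\mathbb E[S\mid\alpha^{(\ell)}]$. By (A.1), $\mathbb E\xi'^4\le\mathbb ES^4\le5v^2$, which is the second half of (B.1).

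**Step 4: the loss at layer $\ell$.** For a cell $\Gamma$, let $Y^\Gamma$ collect the $Y_j$ of its clusters, and let $S_\Gamma$ and $V_\Gamma$ be the corresponding sums of the $\xi_j$ and $v_j$. By Step 2, the $Y^\Gamma$ are independent. Each $S_\Gamma$ is a function of $Y^\Gamma$ and is itself a martingale sum as in Lemma 9.

Color the cells by their grid coordinates modulo $k+1$. One of the $\kappa$ color classes, which we call *selected*, has $\sum V_\Gamma\ge V/\kappa$. By (2.1), no site of layer $\ell$ sees two selected cells, and at most $\kappa$ sites of that layer see a given cell.

Let $Y^\circ$ collect the $Y^\Gamma$ of the unselected cells. For a selected cell $\Gamma$, let $A_\Gamma$ be the values of the sites of layer $\ell$ which see it. Then $A_\Gamma$ is a function of $(Y^\Gamma,Y^\circ)$ with at most $q^\kappa$ values. All other sites of layer $\ell$ are functions of $Y^\circ$. Hence

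$$\mathbb E[S\mid\alpha^{(\ell)},Y^\circ]=\sum_{\Gamma\text{ unselected}}S_\Gamma+\sum_{\Gamma\text{ selected}}\mathbb E[S_\Gamma\mid A_\Gamma,Y^\circ].$$

Given $Y^\circ$, the first sum is fixed, and the terms of the second are independent and centered. We apply (A.2) to each of them, for each value of $Y^\circ$. This yields

$$\mathbb E\xi'^2\le V-\eta\sum_{\Gamma\text{ selected}}V_\Gamma+\frac{4N_0}\eta\sqrt{v_*V}\le\Big[(1-\zeta)\Big(1+\frac\zeta4\Big)+\frac\zeta4\Big]v\le\Big(1-\frac\zeta2\Big)v.$$

This proves (B.1). ∎

*Proof of Proposition 3.* We may assume that the output site sees every bit of $T$. The diameter of $T$ is then less than $ks^L\le4s^{L+g}$. Choose the signs so that $e_i\hat f(\{i\})=|\hat f(\{i\})|$. By Lemma 11,

$$\sum_{i\in T}|\hat f(\{i\})|=\mathbb E[fX_T]=\mathbb E\big[f\,\mathbb E[X_T\mid\alpha^{(L)},x_{T^c}]\big]\le\sqrt{v(|T|)}.\qquad∎$$

## C Higher Degrees

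As in Bourgain's junta theorem [4], we reduce to degree one by random restrictions and hypercontractivity. We use Bonami's inequality: a polynomial $P$ of degree at most $D$ in uniform signs satisfies $\mathbb EP^4\le9^D(\mathbb EP^2)^2$ [12, Chapter 9].

*Proof of Proposition 4.* The low-degree influences sum to at most $D$, so $|H|\le D/t$. Let $\tau=(4\cdot9^Dt)^{1/6}$. We may assume $\tau\le1$, since the claim is trivial otherwise.

Fix a set $K$ of bits disjoint from $H$. For $i\in K$, let $F_i=\mathbb E[fx_i\mid x_{K^c}]$. These are the degree-one coefficients of a restriction of $f$, which is again a network function. Thus $\sum_iF_i^2\le1$, and by Proposition 3 the $j$-th largest $F_i^2$ is at most $2j^{-1-\varepsilon}$. Splitting the sum at $j=\lceil1/\tau\rceil$ gives

$$\sum_{i\in K}F_i^2\,\mathbf 1_{|F_i|\le\tau}\le2\tau+\frac{2\tau^\varepsilon}\varepsilon\le\frac{3\tau^\varepsilon}\varepsilon. \tag{C.1}$$

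Let $P_i$ be the part of $F_i$ of degree at most $D-1$, and set

$$a_i=\mathbb EP_i^2=\mathbb E[F_iP_i]=\sum_{|S|\le D,\ S\cap K=\{i\}}\hat f(S)^2\le t.$$

We have the pointwise inequality

$$F_iP_i\le F_i^2\,\mathbf 1_{|F_i|\le\tau}+\tfrac14P_i^2+\tau F_i^2+\tau^{-6}P_i^4.$$

The first two terms suffice when $|F_i|\le\tau$. The third suffices when $|F_i|>\tau$ and $|P_i|\le\tau^2$. The last suffices when $|P_i|>\tau^2$, because $|F_i|\le1$.

By Bonami's inequality, $\tau^{-6}\mathbb EP_i^4\le\tau^{-6}9^Dt\,a_i=a_i/4$. Taking expectations, summing over $i$ and using (C.1), we obtain

$$\sum_{|S|\le D,\ |S\cap K|=1}\hat f(S)^2=\sum_{i\in K}a_i\le\frac{6\tau^\varepsilon}\varepsilon+2\tau\le\frac{7\tau^\varepsilon}\varepsilon.$$

Now put each bit outside $H$ in $K$ independently with probability $1/D$. If $|S|\le D$ and $S\not\subset H$, then $|S\cap K|=1$ with probability at least $1/(eD)$. Averaging over $K$ proves the claim, since $7e<20$. ∎

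*Proof of Theorem 1.* Apply Proposition 4 with

$$D=\Big\lceil\frac{\ln(2/\delta)}\nu\Big\rceil,\qquad t=\frac1{4\cdot9^D}\Big(\frac{\varepsilon\delta}{40D}\Big)^{6/\varepsilon}.$$

The Fourier expansion of $f-\mathbb E[f\mid x_H]$ consists of the terms with $S\not\subset H$. Those with $|S|\le D$ have total weight at most $\delta/2$. The others contribute at most $(1-\nu)^D\le\delta/2$ to $\mathrm{Cov}_\nu$.

Finally, $\ln(D/t)\le C\nu^{-1}\ln(2/\delta)$ for a constant $C$ depending only on $\varepsilon$. This gives the bounds on $|H|$ and on the influences. ∎

*Proof of Corollary 2.* Let $\delta=2(\max_i\mathrm{Inf}_i(f))^{\nu/C}$. The first claim is trivial unless $0<\delta<1$. In that case, the set $H$ of Theorem 1 is empty, and $\mathrm{Cov}_\nu(f)\le\delta$.

For the second claim, take any $\delta$ and let $r=f-\mathbb E[f\mid x_H]$. Then

$$\mathbb Er^2-\mathrm{Cov}_\nu(r)\le\sum_S\big(1-(1-\nu)^{|S|}\big)\hat f(S)^2=2\,\mathbb P(f(x)\ne f(x^\nu)).$$

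Wherever $f$ differs from the sign of $\mathbb E[f\mid x_H]$, we have $|r|\ge1$. This happens with probability at most $\mathbb Er^2$. ∎

## D Majority

*Proof of Theorem 5.* **Low precision.** Apply Proposition 4 with $D$ fixed and $t=n^{-1/2}$. Since $\mathrm{Maj}_n$ is centered and symmetric in its $n$ bits, its Fourier weight on subsets of $H$ is at most $|H|/n\le D/\sqrt n$. By the Cauchy–Schwarz inequality,

$$|\mathbb E[f\,\mathrm{Maj}_n]|\le\Big(\frac D{\sqrt n}\Big)^{1/2}+\Big(\frac{20D}\varepsilon\Big(\frac{4\cdot9^D}{\sqrt n}\Big)^{\varepsilon/6}\Big)^{1/2}+\Big(\sum_{|S|>D}\widehat{\mathrm{Maj}}_n(S)^2\Big)^{1/2}.$$

The hypothesis on $q$ gives $1/\varepsilon=O(\sqrt{\log n}\,\log\log n)$, so the first two terms tend to $0$. The weight of majority above degree $D$ is $O(D^{-1/2})$, uniformly in $n$ [12, Chapter 5]. Letting $D\to\infty$ concludes.

**High precision.** Each gate sums its parents with offsets in $\{0,\dots,s-1\}^d$ and divides by $s^{d/2}$. It then clips the result to $[-L^2,L^2]$ and rounds it towards zero to a multiple of $L^{-2}$.

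Let $z^{(\ell)}_p$ be the same normalized sum without clipping or rounding, and let $E_\ell=\|\alpha^{(\ell)}_p-z^{(\ell)}_p\|_2$. The errors of the parents are independent, and they are centered because they are odd in $x$. Their normalized sum thus has norm $E_{\ell-1}$.

Clipping is $1$-Lipschitz and moves a number $z$ by at most $z^2/L^2$. Since $\mathbb E(z^{(\ell)}_p)^4\le3$, we get $E_\ell\le E_{\ell-1}+(1+\sqrt3)L^{-2}$, and hence $E_L\le3/L$. The variable $z^{(L)}_0$ converges in law to a standard Gaussian, so it has the sign of $\alpha^{(L)}_0$ with probability $1-o(1)$. ∎

## E Random Networks

### E.1 Constant Patches

The following Ramsey argument is known for sliding window processes [1, 8]. We include it for completeness.

**Lemma 12.** *In a network with shared gates, any given layer is constant on any given cube of side $m$ with probability at least some $\pi(d,k,q,m)>0$.*

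*Proof.* Let $\chi_p$ be the block of inputs at positions $s^\ell p+[0,s^\ell)^d$. These blocks are iid. By (2.1) and sharing, $\alpha^{(\ell)}_p=\Phi((\chi_{p+j})_j)$ for a single $q$-valued function $\Phi$, whose arguments $j\in\{0,\dots,k-1\}^d$ we list in lexicographic order.

Let $n=(m+k-1)^d$. By Ramsey's theorem, there is $N=N(d,k,q,m)$ such that every $q$-coloring of the $k^d$-subsets of $\{1,\dots,N\}$ has a monochromatic $n$-set.

Take iid blocks $\chi_1,\dots,\chi_N$ and color each subset $i_1<\dots<i_{k^d}$ by $\Phi(\chi_{i_1},\dots,\chi_{i_{k^d}})$. All $n$-sets have the same probability of being monochromatic, which is therefore at least $1/\binom Nn$.

Identify the $n$ blocks underlying the cube with $\{1,\dots,n\}$ in lexicographic order. Each window is then an increasing tuple, so the layer is constant on the cube whenever this $n$-set is monochromatic. ∎

### E.2 Eroding Blocks

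We use the theorem of Schramm and Steif [14, Theorem 1.8]. If a randomized algorithm determines $f$ by querying input bits, and queries each bit with probability at most $\rho$, then $\sum_{|S|=D}\hat f(S)^2\le D\rho\,\|f\|_2^2$ for all $D\ge1$.

*Proof of Proposition 7.* Let $R=ks^b+k$ and choose $G\ge b$ with $s^G\ge R+k$. Give the sites iid uniform priorities, and evaluate the output recursively as follows.

- If $u$ is in the last layer $\ell+b$ of one of the eroding blocks, evaluate its ancestors in layer $\ell$ in order of priority. Stop as soon as the values found determine $u$.
- If $u$ is in any other positive layer, evaluate all its parents.
- If $u$ is in layer $0$, query its bits.

Fix an input position $y$ and an eroding block acting on layer $\ell$. Let $p_\ell=\lfloor y/s^\ell\rfloor$ and consider the annulus

$$\mathcal A_\ell=\{p:\ k<|p-p_\ell|\le R\}.$$

By (2.1), the sites of layer $\ell$ which see $y$ lie in the inner cube $\{|p-p_\ell|\le k\}$.

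Let $\mathcal E_\ell$ be the event that layer $\ell$ is constant on $\mathcal A_\ell$ and that every site of $\mathcal A_\ell$ has priority over every site of the inner cube. By Lemma 12,

$$\mathbb P(\mathcal E_\ell)\ge\pi_1:=\frac{\pi(d,k,q,2R+1)}{\big((2R+1)^d\big)!}.$$

On $\mathcal E_\ell$, the position $y$ is never queried. To see this, let $u$ be a site of layer $\ell+b$ which sees $y$. Its ancestors in layer $\ell$ all lie within distance $R$ of $p_\ell$. Those in the annulus are evaluated first, and they determine $u$ because the block is eroding. Thus the evaluation of $u$ does not enter the inner cube.

By (2.1), the event $\mathcal E_\ell$ depends only on the priorities of layer $\ell$ and on inputs at distance between $s^\ell$ and $(R+k)s^\ell$ from $y$, both excluded. By the choice of $G$, the events attached to the $B$ blocks are independent. Each bit is therefore queried with probability at most $(1-\pi_1)^B$, and the Schramm–Steif theorem concludes. ∎

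### E.3 Wide Layers

*Proof of Proposition 8.* We use the correlation recursion of mean-field theory [5, 13, 17]. Define the overlaps

$$t^{(\ell)}_p=\frac1c\sum_{a=1}^c\alpha^{(\ell)}_{p,a}(x)\,\alpha^{(\ell)}_{p,a}(x^\nu),$$

and let $F(u)=\frac2\pi\arcsin u$. Since $f_L$ is odd and the channels are exchangeable, $\mathbb E_W\mathrm{Cov}_\nu(f_L)=\mathbb E\,t^{(L)}_0$.

For $\ell\ge2$, condition on both inputs and on the earlier layers. Then $t^{(\ell)}_p$ is an average of $c$ iid signs. By Sheppard's formula, their mean is $F\big(k^{-d}\sum_jt^{(\ell-1)}_{sp+j}\big)$.

Let $J=J_1+J_2$, to be chosen below, and condition on the weights up to layer $\ell_0=L-J\ge1$. Define

$$\tau^{(\ell_0)}_p=t^{(\ell_0)}_p,\qquad\tau^{(\ell)}_p=F\Big(k^{-d}\sum_j\tau^{(\ell-1)}_{sp+j}\Big)\quad(\ell>\ell_0).$$

Each layer adds a fluctuation of mean absolute value at most $c^{-1/2}$, and $F$ is uniformly continuous. By induction over the last $J$ layers,

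$$\mathbb E\big|t^{(L)}_0-\tau^{(L)}_0\big|\to0\quad\text{as }c\to\infty, \tag{E.1}$$

uniformly in $L$ and in the earlier weights.

Since $F$ has infinite slope at $1$, there is $\gamma\in(0,\nu/2]$ with $F(1-\gamma k^{-d})\le1-\gamma$. Thus the inequality $\tau\le1-\gamma$ passes from any one parent to its child. By symmetry, so does $\tau\ge-1+\gamma$.

Every activation is odd, so $0\le\mathbb E\,t^{(\ell_0)}_p\le1-\nu$ for the fixed weights. By Markov's inequality applied to $1\pm t^{(\ell_0)}_p$, each of the events $t^{(\ell_0)}_p>1-\gamma$ and $t^{(\ell_0)}_p<-1+\gamma$ has probability at most

$$\beta=\frac{2-\nu}{2-\gamma}<1.$$

Using only the offsets $0$ and $1$ along the first axis, we see that a site of layer $\ell_0+J_1$ has at least $2^{J_1}$ distinct ancestors on a line of layer $\ell_0$. At least $2^{J_1}/k$ of them are pairwise at distance at least $k$. By (2.1), their overlaps are independent. Therefore

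$$\mathbb P\big(|\tau^{(\ell_0+J_1)}_p|>1-\gamma\big)\le2\beta^{2^{J_1}/k}.$$

The output has at most $k^{dJ_2}$ ancestors in layer $\ell_0+J_1$. Since $F$ is odd and increasing,

$$\mathbb E|\tau^{(L)}_0|\le F^{\circ J_2}(1-\gamma)+2k^{dJ_2}\beta^{2^{J_1}/k}.$$

We have $F(u)<u$ on $(0,1)$, so the first term is at most $\delta/3$ for $J_2$ large. We then choose $J_1$ to make the second term at most $\delta/3$, and finally $c_0$ to make the error in (E.1) at most $\delta/3$. ∎

### E.4 The Classification

*Proof of Theorem 6.* If $k=1$, the output sees a single position. If $(d,k,c)=(1,2,1)$, every layer after the first has fan-in two, so each unit is a signed copy of the parent with the larger absolute weight. Up to a sign, $f_L$ is then a unit of the first layer, which sees $2n_0$ bits.

In the other cases, we construct an eroding block. It starts with $\lceil\log_2(2k+1)\rceil$ layers in which every channel copies channel $1$ at offset $0$. Each such layer maps a defect contained in a cube of side $r$ to a defect contained in a cube of side $\lceil r/s\rceil$. After them, at most one site is defective.

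It remains to take, in every channel, the majority of channel $1$ at three distinct sites.

- If $k^d\ge3$, one layer does this.
- Otherwise $(d,k)=(1,2)$ and $c\ge2$. One layer copies channel $1$ at offsets $0$ and $1$ into channels $1$ and $2$. The next takes the majority of both these channels at offset $0$ and of channel $1$ at offset $1$. The three sites read are $s^2p$, $s^2p+1$ and $s^2p+s$, which are distinct.

All these gates are realized by nonempty open sets of weights. Hence, for some $b$ and $\pi_0>0$, any $b$ consecutive layers after the first form an eroding block with probability at least $\pi_0$.

Split the layers $2,\dots,L$ into consecutive groups of $G$ layers. Each complete group starts with an eroding block independently with probability at least $\pi_0$. By Proposition 7,

$$\mathbb E_W\mathrm{Cov}_\nu(f_L)\le(1-\pi_0\pi_1)^{\lfloor(L-1)/G\rfloor}\sum_{D\ge1}D(1-\nu)^D\le\frac{C'h^L}{\nu^2}.$$

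For the uniform statement, fix $\nu$ and $\delta$. Proposition 8 bounds the covariance by $\delta$ for all $c\ge c_0$ and $L>J$. The bound just proved does the same for the finitely many nondegenerate $c<c_0$, once $L$ is large enough. ∎
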